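# A Sharp Threshold for Outlier Robust Seeding for $k$-means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deshpande and Pratap proposed a variant of $k$-means++ for data with $z$ outliers. They claimed that it gives a constant-factor approximation with $O(k)$ centers while discarding exactly $z$ points. We show that no seeding rule has this guarantee, and we determine what is possible instead, including the leading constant.

Let $k$ and $z/k$ be large, and let exactly $z$ points be discarded. With $(1-\epsilon)\sqrt{kz/e}$ centers, every seeding rule has unbounded approximation ratio. With $(1+\epsilon)\sqrt{kz/e}$ centers, $k$-means++ on a uniform sample has ratio $2+\epsilon$ and runs in $O(ndk)$ expected time. The factor $2$ is also optimal. The rule of Deshpande and Pratap has its own sharp threshold, at $\sqrt{2kz}$ centers.

With $(1+c)k$ centers, the threshold for the number of discarded points is $(1+W(1/(ec)))z$, where $W$ is the Lambert function. We attain it without any estimate of the optimal cost.

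## 1 Introduction

Let $X$ be a multiset of $n$ points in $\mathbb R^d$. For a set $S$ of centers, let $D(x)$ be the distance from $x$ to $S$. The $k$-means cost of a subset $A\subseteq X$ is
$$\phi_A(S)=\sum_{x\in A}D(x)^2 .$$
A few remote points can dominate this sum. The robust version of the objective ignores the $m$ farthest points:
$$\rho_m(S)=\min_{Y\subseteq X,\ |Y|\ge n-m}\phi_Y(S).$$
The optimum of *$k$-means with $z$ outliers* is $\mathrm{OPT}=\min_{|C|=k}\rho_z(C)$, where $C$ ranges over subsets of $\mathbb R^d$.

***Problem statement:*** *How many centers must a seeding procedure pick to guarantee $\rho_z(S)=O(\mathrm{OPT})$? How does the answer change if it may discard $z+s$ points?*

**Seeding rules.** The $k$-means++ algorithm [2] picks its first center uniformly, and each later center with probability proportional to $D(x)^2$. The rule of Deshpande and Pratap [5], which we call the *DP rule*, uses the weights
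$$\min\{D(x)^2,\ \eta\,\rho_z(S)/z\}$$
for a constant $\eta>0$. We take its first center to be uniform as well.

More generally, a *seeding rule with $t$ rounds* is any randomized algorithm of the following form. It knows the parameters and the labels of the points. In each round it names a point and learns the distances from that point to all others. At the end it outputs a nonempty subset $S$ of the named points. Its computation and memory are unrestricted. The definition covers capped and mixed $D^2$-sampling. It also covers greedy and local-search variants, with $t$ counting the candidates examined.

## 2 Our results

Asymptotic statements refer to the regime
$$k\to\infty,\qquad z/k\to\infty,\qquad s/z\to\sigma\in[0,\infty).$$
They are uniform in $n$, $d$ and $X$, and "w.h.p." means with probability $1-o(1)$. Put $h(\sigma)=1+1/(\sigma e^{1+\sigma})$, and define $t^*>0$ by
$$t^*(t^*+s)=\frac{kz}{e}\quad\text{if }\sigma=0,\qquad\qquad t^*=k\,h(\sigma)\quad\text{if }\sigma>0. \tag{1}$$
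When $\sigma=0$ we have $k=o(t^*)$ and $t^*=o(z)$.

Our main result is that $t^*$ is the threshold for seeding. With $(1-\epsilon)t^*$ rounds no rule has a finite ratio, even if it is told $\mathrm{OPT}$ (Theorem 1). With $(1+\epsilon)t^*$ rounds, Algorithm 1 has a constant ratio without knowing $\mathrm{OPT}$ (Theorem 3). Three cases are of particular interest.

- **Exactly $z$ outliers.** Here $t^*=\sqrt{kz/e}$, and the best ratio jumps from $\infty$ to $2$ at this point.
- **$(1+c)k$ rounds.** Solving $h(\sigma)=1+c$ gives $\sigma=W(1/(ec))$. For example, $2k$ rounds require about $1.28z$ discarded points.
- **$k$ rounds.** Since $h>1$, no constant multiple of $z$ discarded points suffices.

Theorem 1 of [5] asserts that the DP rule, discarding $z$ points, has ratio $O(\log k)$ after $k$ rounds and $O(1)$ after $(1+c)k$ rounds. Both assertions are therefore false. The analysis of [3], which [5] adapts, needs the outliers to have total weight $O(\mathrm{OPT})$. Under the DP rule their weight can be as large as $\eta\rho_z(S)$.

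Theorem 8 gives the correct guarantee: the DP rule reaches a constant ratio at $\sqrt{2kz}$ rounds. Before that it fails on the real line, even if it may discard 99% of the data.

## 3 Related work

### 3.1 Algorithms that respect both budgets

Constant factors with exactly $k$ centers and $z$ outliers are achievable in polynomial time, for example by iterative rounding [11]. Those algorithms use the whole distance matrix. Simpler methods work when every optimal cluster is large [9]. Under an assumption of this kind, Huang, Liu and Ding [8] cluster a uniform sample with extra centers and discard exactly $z$ points. Our algorithm uses the same idea, with no assumption on cluster sizes.

### 3.2 Sampling algorithms with theoretical guarantees

Bhaskara, Vadgama and Xu [3] cap the $D^2$ weights using a guess of $\mathrm{OPT}$. Grunau and Rozhoň [6] show that $O(k/\delta)$ capped samples suffice when $(1+\delta)z$ points are discarded. Huang et al. [7] remove the guess and obtain ratio $4$.

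Take $\delta=\sqrt{k/z}$ in these results and make the extra discarded points centers. This gives $O(k+\sqrt{kz})$ centers with exactly $z$ outliers, so the order of our upper bound is implicit in [6, 7]. We add the matching lower bound, the exact trade-off, the ratio $2+\epsilon$ in $O(ndk)$ time, and the threshold of the DP rule.

| Result | Ratio | Centers | Points discarded | Guesses OPT |
|---|---|---|---|---|
| [3], as tabulated in [5] | $O(1)$ | $(1+c)k$ | more than $(1+1/c)z$ | yes |
| [6] | $O(1)$ | $O(k/\delta)$ | $(1+\delta)z$ | yes |
| [7] | $4$ | $O(k/\delta)$ | $(1+\delta)z$ | no |
| Theorem 3(a) | $2+\epsilon$ | $(1+\epsilon)\sqrt{kz/e}$ | $z$ | no |
| Theorem 3(a), $\delta\to0$ | $2+\epsilon$ | $(1+\epsilon)k/(e\delta)$ | $(1+\delta)z$ | no |
| Theorem 3(b) | $O(1)$ | $(1+c)k$ | $(1+W(\frac1{ec})+\epsilon)z$ | no |

*Table 1: Guarantees for seeding with outliers.*

### 3.3 Lower bounds and sharp analyses

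Grunau and Rozhoň [6] prove an $\Omega(nk^2/z)$ lower bound on distance queries. Following Indyk, they also observe that a single hidden pair forces $\Omega(z^2)$ queries when both budgets are exact. Proposition 2 is a short extension of that observation.

For $k$-means++ without outliers, Makarychev, Reddy and Shan [12] use exponential clocks to obtain a term of about $k/(e\Delta)$ with $\Delta$ extra centers. Kaplan and Naori [10] sharpen this using a process with equal removable masses and one permanent mass. The quantity $1+W(1/(ec))$ arises there as a factor in the approximation ratio. For $\sigma>0$ our hard instance induces essentially their process, with the outliers as the permanent mass. The square root at $s=0$ has a further cause: every sampled outlier frees one place in the discard budget.

Counting settled clusters is due to Aggarwal, Deshpande and Kannan [1]. Lemma 4 is a version of their argument for capped weights, as in [3, 5, 6]. Uniform sampling for clustering with outliers goes back to [4].

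## 4 A hard instance for every seeding rule and its analysis

**Overview of analysis techniques.** We hide about $k$ clusters of size $b$ among the outliers, with all clusters and outliers equidistant. A rule can then do no better than sample blindly. After $t\gg k$ rounds, about $kb\,e^{-tb/z}$ inliers remain uncovered. This is largest at $b=z/t$, where it equals $kz/(et)$. The rule has room to discard only about $t+s$ inliers. Equating the two gives the first formula in (1).

**Theorem 1.** *Fix $\epsilon\in(0,1)$ and $\sigma\ge0$. There is a constant $C$, equal to $2$ if $\sigma=0$, with the following property. Let $n\ge Cz$ and $\alpha\ge1$ be arbitrary, and take any seeding rule with $t\le(1-\epsilon)t^*$ rounds. Then there is a Euclidean instance of $n$ points on which, w.h.p.,*
$$\rho_{z+s}(S)>\alpha\,\mathrm{OPT}>0.$$
*This holds even if the rule is told $\mathrm{OPT}$.*

*Proof.* Form $z$ singleton groups, $k-1$ *small* groups of size $b$, and one group containing all remaining points. We choose $b$ below. Place a point $x$ of group $G$ at
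$$\sqrt{1-\xi^2}\,e_G+\xi f_x,\qquad \xi^2=\frac1{\alpha n},$$
where all the vectors $e_G$ and $f_x$ are orthonormal. Squared distances are $2\xi^2$ within a group and $2$ between groups, and $0<\mathrm{OPT}\le n\xi^2=1/\alpha$.

Call a group *hit* if the rule names one of its points. It suffices to show that more than $z+s$ points lie in unhit groups, since then $\rho_{z+s}(S)\ge2$.

Label the points uniformly at random. This does not affect $\mathrm{OPT}$. Whenever a group is hit, reveal the labels of all its points. This information determines all distances the rule learns. Given it, the remaining labels are assigned uniformly to the remaining points. So each newly hit group is drawn from the unhit groups with probability proportional to size, whatever the rule does.

The same random order arises if we give every point an independent uniform mark in $[0,1]$ and sort the groups by smallest mark. We may thus assume that the hit groups are among the first $t$ in this order.

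Call a group *early* if it has a mark at most $q$. Let $J\sim\mathrm{Bin}(z,q)$ count the early singletons. Let $F\sim \mathrm{Bin}(k-1,(1-q)^b)$ count the small groups that are not early. Suppose that
$$J+(k-1-F)\ge t\qquad\text{and}\qquad bF>s+J. \tag{2}$$
Then only early groups are hit, and at least $z-J+bF>z+s$ points lie in unhit groups. In both cases below, $J$ and $F$ have means tending to infinity, so w.h.p. they are within a factor $1\pm o(1)$ of their means.

*Case $\sigma=0$.* Take $q=(1-\epsilon/2)t^*/z$ and $b=\lceil1/q\rceil$. W.h.p. $t\le J\le t^*$ and
$$bF=(1\pm o(1))\frac{k}{eq}=(1\pm o(1))\frac{t^*+s}{1-\epsilon/2}>t^*+s .$$
This gives (2). Also $kb=O(t^*+s)=o(z)$, so the instance exists for $n\ge2z$.

*Case $\sigma>0$.* Choose $a>\sigma$ with $h(a)>(1-\epsilon)h(\sigma)$. Take
$$p=e^{-1-a},\qquad q=\frac{(1+a)pk}{az},\qquad b=\left\lceil\frac{1+a}{q}\right\rceil .$$
Then $(1-q)^b\to p$. W.h.p., up to factors $1\pm o(1)$, the quantity $J+k-1-F$ equals $qz+k(1-p)=kh(a)$, and $bF$ equals $az$. Since $J=O(k)=o(z)$, this gives (2). We may take $C=2+a/p$.

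In both cases, averaging gives a fixed labelling on which the rule fails w.h.p. ∎

Arbitrary pairwise queries do not remove the square root unless many of them are made.

**Proposition 2.** *Let $n\ge 2z$ and $2\le k\le t\le\sqrt{kz}/7$. Suppose an algorithm accesses its input through at most $(kz/t)^2/200$ distance queries and outputs at most $t$ input points. Then for every $\alpha\geq 1$ there is an instance on which $\rho_z(S)>\alpha\,\mathrm{OPT}$ with probability at least $1/2$.*

*Proof.* Use the randomly labelled instance above with $b=\lfloor 2t/(k-1)\rfloor+1\le5t/k$. It exists because the hypotheses imply $t\le z/49$.

Fix a small group $G$ and the algorithm's random bits. Run the algorithm on the instance in which $G$ is split into singletons. Given the distance matrix of that instance, the labels of $G$ are a uniform $b$-subset of its $z+b$ singletons. So the probability that the run queries a pair inside $G$, or outputs a point of $G$, is at most
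$$\frac{(kz/t)^2}{200}\cdot\frac{b^2}{z^2}+\frac{tb}{z}\le\frac18+\frac5{49}<\frac14 .$$
If neither happens, the run on the true instance is identical and its output misses $G$.

By Markov's inequality, with probability at least $1/2$ the output misses at least half of the small groups. These contain more than $t$ points. The output also misses at least $z-t$ singletons, so $\rho_z(S)\ge 2$. ∎

Thus, when outliers are a constant fraction of the data, as assumed in [5], $O(nk)$ distance queries force $\Omega(\sqrt{kz})$ centers.

## 5 An optimal seeding algorithm and its analysis

We first fix notation. Take an optimal solution with outlier set $Z$, where $|Z|=z$, and at most $k$ nonempty clusters. For a cluster $A$ with mean $\mu_A$, write
$$r_x=\|x-\mu_A\|\ \ (x\in A),\qquad \mathrm{OPT}_A=\sum_{x\in A}r_x^2,\qquad \Delta_A=\mathrm{dist}(\mu_A,S).$$
Assigning $A$ to the center nearest to $\mu_A$ gives
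$$\phi_A(S)\le \mathrm{OPT}_A+|A|\Delta_A^2. \tag{3}$$
Throughout, $\gamma\le1/10$ is a constant that is sufficiently small in terms of $\epsilon$, and $\Lambda=8/\gamma$.

> **Algorithm 1: Seeding from nested samples**
>
> **Input:** $X$, $z$, $s$, rates $q_1<\dots<q_L$, a number $\beta>0$, and a number of centers $t$.
>
> 1. Give each point an independent uniform mark in $[0,1]$. Let $P_\ell$ be the set of points with mark at most $q_\ell$.
> 2. Let $S$ consist of one arbitrary point of $X$.
> 3. Repeat $t-1$ times:
>    - Let $\ell$ be the least index below $L$ with $\phi_{P_\ell}(S)\ge\beta\rho_{z+s}(S)$. If there is none, let $\ell=L$.
>    - If $\phi_{P_\ell}(S)>0$, add to $S$ a point of $P_\ell$ drawn with probability proportional to $D(x)^2$.
> 4. Return $S$.

For $L=1$ this is $D^2$-sampling on one uniform sample, and $\rho$ is never computed.

**Overview of analysis techniques.** Drawing the marks once limits the number of outliers that can ever be picked. Inside a sample, almost every round picks a new outlier or deals with a new cluster. So the number of rounds is essentially the number of outliers and clusters represented in the sample. Lemma 5 balances this number against the size of the clusters that the sample misses. The test in step 3 keeps the sample from growing larger than necessary. Like [5], it uses the current trimmed cost in place of a guess of $\mathrm{OPT}$.

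**Theorem 3.** *Fix $\epsilon\in(0,1)$ and $\sigma\geq 0$. The parameters of Algorithm 1 can be chosen, independently of $X$ and with $t\le(1+\epsilon)t^*$, so that the following holds with probability at least $1-\epsilon-o(1)$.*

*(a) If $\sigma=0$, then $\rho_{z+s}(S)\le(2+\epsilon)\mathrm{OPT}$.*

*(b) If $\sigma>0$, then $\rho_{z+s}(S)\le\alpha\,\mathrm{OPT}$ for a constant $\alpha=\alpha(\epsilon,\sigma)$.*

*In both cases $S$ is computed in expected time $O(ndk)$, with a constant depending on $\epsilon$ and $\sigma$.*

The time bound is for finding the centers. Assigning every point to its nearest center takes $O(ndt)$ further time by the direct method.

The factor $2$ cannot be improved using $o(z)$ input points as centers. Indeed, for $n\ge2z$ orthonormal vectors, $\mathrm{OPT}\le n-z$ and $\rho_{z+s}(S)\ge2(n-z-s-t)$.

We repeatedly use a standard coupling. Suppose that round $i$ succeeds with conditional probability at least $p_i$ whenever some condition on the past holds. Then, for as long as the condition holds, the number of successes dominates a sum of independent Bernoulli$(p_i)$ variables, to which Chernoff bounds apply. The analogous statement holds for upper bounds.

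**Lemma 4.** *Let $Q$ be a nonempty multiset whose mean squared distance to a point $\mu$ is at most $v$. Suppose $\Delta=\mathrm{dist}(\mu,S)$ satisfies $\Delta^2>\Lambda v$. Draw $x\in Q$ with probability proportional to $\min\{D(x)^2,\tau\}$, where $\tau\in(0,\infty]$. Then $\|x-\mu\|^2\le\Lambda v$ with probability at least $1-\gamma$.*

*Proof.* Put $g=\min\{\Delta^2,\tau\}$ and $\lambda_x=\|x-\mu\|/\Delta$. By the triangle inequality, the weight of $x$ lies between $g(1-2\lambda_x)$ and $2g(1+\lambda_x^2)$. The mean of $\lambda_x^2$ is at most $1/\Lambda$, so the mean of $\lambda_x$ is at most $1/4$. Hence the total weight is at least $g|Q|/2$.

At most $|Q|/\Lambda$ points have $\|x-\mu\|^2>\Lambda v$. Their total weight is at most $4g|Q|/\Lambda$, which is at most a fraction $8/\Lambda=\gamma$ of the whole. ∎

Fix $\kappa\in(0,1/2]$ such that $ye^{-y/8}\le e^{-1-\sigma}$ for all $y\ge1/\kappa$. Let $P$ be the sample at rate $q$. A cluster $A$ is *seen* if $|A\cap P|\ge\kappa q|A|$, and *missed* otherwise. Let $M(q)$ be the total size of the missed clusters. Let $N(q)$ be $|Z\cap P|$ plus the number of clusters that meet $P$.

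**Lemma 5.** *For every $a\in[0,\sigma]$,*
$$q\,\mathbb E M(q)\le ke^{-1-a}+a\,\big(qz+k-\mathbb E N(q)\big).$$
*Moreover, $\operatorname{Var}M(q)=O(k/q^2)$ and $\operatorname{Var}N(q)\le\mathbb EN(q)$.*

*Proof.* For a cluster $A$, put $y=q|A|$ and $p=(1-q)^{|A|}\le e^{-y}$. Let $\pi$ be the probability that $A$ is missed.

If $y\le1/\kappa$, then $A$ is missed exactly when $A\cap P=\emptyset$. So $y\pi-ap=(y-a)p\le e^{-1-a}$. If $y>1/\kappa$, a Chernoff bound gives $\pi\le e^{-y/8}$, so again $y\pi-ap\le e^{-1-a}$. Sum over the clusters and use $\sum_A p\le qz+k-\mathbb EN(q)$.

In both cases $\pi\le e^{-y/8}$. By independence, $\operatorname{Var}M(q)\le kq^{-2}\sup_y y^2e^{-y/8}$. Finally, $N(q)$ is a sum of independent indicators. ∎

Let $v_A$ be the largest mean of $r_x^2$ over a nonempty set $A\cap P_\ell$, or $0$ if all these sets are empty. Put
$$V=\sum_A|A|v_A,\qquad V'=\sum_A|A\cap P_L|v_A.$$
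Given all the sizes $|A\cap P_\ell|$, each set $A\cap P_\ell$ is a uniform subset of $A$ of its size. So $v_A$ has conditional expectation at most $L\,\mathrm{OPT}_A/|A|$. By Markov's inequality, with probability at least $1-2\gamma$,
$$V\le L\,\mathrm{OPT}/\gamma\qquad\text{and}\qquad V'\le Lq_L\mathrm{OPT}/\gamma. \tag{4}$$

**Lemma 6.** *Fix the marks and an index $j$ with $N(q_j)\le(1+3\gamma)t^*$. Call an iteration of step 3* expensive *if it uses an index $\ell\le j$ and $\phi_{P_\ell}(S)>2(\Lambda+1)V'/\gamma$. W.h.p., one of the first $T=\lceil(1+4\gamma)(1+3\gamma)t^*\rceil$ iterations is not expensive.*

*Proof.* Call $A$ *settled* if $\Delta_A^2\le\Lambda v_A$. A settled cluster stays settled. Since $D(x)^2\le2\Delta_A^2+2r_x^2$, the settled clusters contribute at most $2(\Lambda+1)V'$ to $\phi_{P_\ell}(S)$. So an expensive iteration draws from them with probability at most $\gamma$.

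By Lemma 4, with probability at least $(1-\gamma)^2$ such an iteration picks a new outlier of $P_j$ or settles a new cluster meeting $P_j$. This can happen at most $N(q_j)$ times. Since $(1-\gamma)^2(1+4\gamma)\ge1+\gamma$, a Chernoff bound completes the proof. ∎

**Proof of Theorem 3(b).** Choose $a\in(0,\sigma)$ with $h(a)\le(1+\gamma)h(\sigma)$. Set
$$q_\ell=\gamma(1+\gamma)^{\ell-1}k/z,\qquad \beta=\kappa q_1/4,\qquad t=T+1.$$
Let $L$ be the least index with $q_L\ge k/(az)$. Both $L$ and $q_L/\beta$ are constants.

Lemma 5 with parameter $0$ gives $\mathbb EM(q_L)\le az$. Let $j$ be the least index with $\mathbb EM(q_j)\le az$. We claim that $\mathbb EN(q_j)\le(1+\gamma)^2t^*$.

If $j=1$, then $\mathbb EN(q_j)\le(1+\gamma)k$, which suffices. If $j>1$, then $\mathbb EM(q_{j-1})>az$, and Lemma 5 rearranges to $\mathbb EN(q_{j-1})\le kh(a)$. The function $\mathbb EN(q)$ is concave and vanishes at $0$. Hence $\mathbb EN(q_j)\le(1+\gamma)kh(a)$, which proves the claim.

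By Chebyshev's inequality, w.h.p.
$$N(q_j)\le(1+3\gamma)t^*\qquad\text{and}\qquad M(q_j)\le az+o(z)\le s.$$
Assume these bounds and (4). For a cluster seen at rate $q_j$, average the inequality $\Delta_A^2\le2D(x)^2+2r_x^2$ over $A\cap P_j$ and substitute into (3). Discarding $Z$ and the missed clusters gives, for every $S$,
$$\rho_{z+s}(S)\le \mathrm{OPT}+2V+\frac{2\phi_{P_j}(S)}{\kappa q_j}. \tag{5}$$

Let
$$\alpha=\max\left\{2+\frac{4L}{\gamma},\ \frac{2(\Lambda+1)Lq_L}{\gamma^2\beta}\right\}.$$
If $\rho_{z+s}(S)>\alpha\,\mathrm{OPT}$, then (4) and (5) give $\phi_{P_j}(S)\ge\beta\rho_{z+s}(S)$. The algorithm therefore uses an index $\ell\le j$ with $\phi_{P_\ell}(S)\ge\beta\rho_{z+s}(S)$, and the iteration is expensive. Since $\rho_{z+s}(S)$ never increases, Lemma 6 gives the ratio. There are $O(k)$ iterations, each taking $O(nd)$ time with linear-time selection. ∎

For part (a), take $L=1$ and $q=q_1=(1+\gamma)t^*/z$, and write $P=P_1$. Put
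$$m_0=\frac{k}{eq}=\frac{t^*+s}{1+\gamma}.$$
For a seen cluster $A$, let $R_A$ be the $\lceil\gamma|A\cap P|\rceil$-th smallest value of $r_x$ in $A\cap P$. We will bring centers to within about $R_A$ of the means. The next lemma shows that this is close enough.

**Lemma 7.** *With probability at least $1-11\gamma-o(1)$, one can drop seen clusters of total size at most $\gamma m_0/2$ so that the remaining seen clusters satisfy $\sum_A|A|R_A^2\le(1+3\gamma)\mathrm{OPT}$.*

*Proof.* Let $Y_A=|A|R_A^2$ if $A$ is seen, and $Y_A=0$ otherwise. These variables are independent. At least a $1-\gamma$ fraction of $A\cap P$ has $r_x\ge R_A$. So $R_A^2\le v_A/(1-\gamma)$, and $\mathbb EY_A\le \mathrm{OPT}_A/(1-\gamma)$.

Choose a constant $K$ with $2ye^{-\gamma y/16}\le\gamma^2$ for all $y\ge K$. Put $y=q|A|$, and call $A$ *large* if $y>K$ and *small* otherwise.

Drop a large cluster if $Y_A>\mathrm{OPT}_A/(1-2\gamma)$. By Markov's inequality, the set
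$$B=\{x\in A:\ |A|r_x^2\le \mathrm{OPT}_A/(1-2\gamma)\}$$
has at least $2\gamma|A|$ points. If $A$ is dropped, then $|B\cap P|<\gamma|A\cap P|$. This requires $|B\cap P|\le 3\gamma y/2$ or $|A\cap P|\ge3y/2$. By Chernoff bounds, the probability is at most $2e^{-\gamma y/16}\le\gamma^2/y$.

Drop a small cluster if $Y_A>(2K/\gamma^2)\mathrm{OPT}_A$. This has probability at most $\gamma^2/K\le\gamma^2/y$.

The expected total size dropped so far is at most $\gamma^2k/q=e\gamma^2m_0$. The size exceeds $\gamma m_0/4$ with probability at most $4e\gamma\le11\gamma$.

Also drop every small cluster with $\mathrm{OPT}_A>\mathrm{OPT}/\sqrt k$. These have total size at most $K\sqrt k/q=o(m_0)$. Over the other small clusters, the variables $Y_A\mathbf 1\{Y_A\le(2K/\gamma^2)\mathrm{OPT}_A\}$ have total variance $O(\mathrm{OPT}^2/\sqrt k)$. So w.h.p. their sum exceeds its mean by at most $o(1)\mathrm{OPT}$. Adding the remaining large clusters gives a total of at most $(1/(1-2\gamma)+o(1))\mathrm{OPT}\le(1+3\gamma)\mathrm{OPT}$. ∎

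**Proof of Theorem 3(a).** Take $t=1+T+\lceil\gamma t^*\rceil$. By Lemma 5 and Chebyshev's inequality, w.h.p.
$$|Z\cap P|\ge t^*,\qquad N(q)\le(1+3\gamma)t^*,\qquad M(q)\le(1+\gamma/2)m_0 .$$
Assume these bounds, (4), and the conclusion of Lemma 7. Discard $Z\setminus P$, the missed clusters and the dropped clusters. This discards at most $z-t^*+(1+\gamma)m_0=z+s$ points.

By Lemma 6, after $T$ iterations we have w.h.p.
$$\phi_P(S)\le C_0\,q\,\mathrm{OPT},\qquad C_0=2(\Lambda+1)/\gamma^2. \tag{6}$$
Since $q\to0$, the retained outliers $Z\cap P$ cost $o(1)\mathrm{OPT}$.

Now consider the last $\lceil\gamma t^*\rceil$ iterations. Call a seen cluster *open* if $\Delta_A>(1+\gamma)R_A$. An open cluster has at least $\gamma\kappa q|A|$ sample points with $r_x\le R_A$. Each has $D(x)\ge\Delta_A-R_A\ge\gamma\Delta_A/2$, and picking any of them closes the cluster permanently. Their total weight is at least $\gamma^3\kappa q|A|\Delta_A^2/4$.

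If $\mathrm{OPT}=0$, then (6) shows that no cluster is open. Otherwise, while
$$\sum_{A\text{ open}}|A|\Delta_A^2>\gamma\,\mathrm{OPT},$$
each iteration closes a cluster with probability at least the constant $\gamma^4\kappa/(4C_0)$. There are at most $k$ clusters, and $\gamma t^*/k\to\infty$. So w.h.p. the sum is at most $\gamma\,\mathrm{OPT}$ at the end.

By (3) and Lemma 7,
$$\rho_{z+s}(S)\le\big(1+(1+\gamma)^2(1+3\gamma)+\gamma+o(1)\big)\mathrm{OPT}\le(2+\epsilon)\mathrm{OPT}.$$
The failure probability is at most $13\gamma+o(1)$. The expected time is $O(n+qn\,td)$, which is $O(ndk)$ because $qt=O((t^*)^2/z)=O(k)$. ∎

## 6 The rule of Deshpande and Pratap and its analysis

**Overview of analysis techniques.** When the distances span many scales, the DP rule samples almost uniformly from roughly the $z$ farthest points. After it has picked $w$ outliers, only about $w$ of those points need be inliers. Round $i$ thus finds a cluster with probability about $i/z$, as in the birthday problem. Finding $k$ clusters requires $t^2/(2z)\approx k$.

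**Theorem 8.** *Fix $\epsilon\in(0,1)$ and $\eta>0$, and run the DP rule for $t$ rounds.*

*(a) Let $t\le(1-\epsilon)\sqrt{2kz}$. For every $n\ge2z$ there is an instance in $\mathbb R$ with $\mathrm{OPT}=0$ on which, w.h.p., only $o(n)$ points coincide with a center. In particular, $\rho_{0.99n}(S)>0$.*

*(b) Let $t\ge(1+\epsilon)\sqrt{2kz}$. On every instance, w.h.p. $\rho_z(S)\le\alpha\,\mathrm{OPT}$ for a constant $\alpha=\alpha(\epsilon,\eta)$.*

*Proof of (a).* We may assume $t=\lfloor(1-\epsilon)\sqrt{2kz}\rfloor$. Put $g=\lfloor\sqrt k\rfloor$ and $b=\lceil2t/(\epsilon k)\rceil$. Let $R$ be sufficiently large in terms of $n$ and $\eta$. The instance consists of:

- $z$ outliers, at $R^{k+1},2R^{k+1},\dots,zR^{k+1}$;
- $k-g$ *light* clusters of $b$ coincident points each, at $R,R^2,\dots,R^{k-g}$;
- $g$ *heavy* clusters at distinct locations in $(0,1)$, sharing the remaining points as equally as possible.

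Then $\mathrm{OPT}=0$. The light clusters contain $O(t)=o(z)$ points in total. It suffices to show that w.h.p. at most one heavy cluster is hit.

Until the first inlier is picked, each heavy point has at least the weight of each light point. So the first inlier picked is light with probability at most $kb/(n-z)=o(1)$.

Now consider a round $i\le t$ before which a heavy cluster and at most $(1-\epsilon)k$ light clusters have been hit. The distances are as follows.

- Between $z-i$ and $z$ outliers are unpicked, and they have $D\ge R^{k+1}/2$.
- An unhit light cluster at $R^j$ has $R^j/2\le D\le R^j$. These clusters contain at least $(\epsilon k-g)b>t$ points.
- Heavy points have $D\le1$.

The $(z+1)$-st farthest point therefore lies in an unhit light cluster, say the one at $R^j$. At most $i+b$ points lie in unhit light clusters at or beyond $R^j$. Also $R^{2j}/4\le\rho_z(S)\le nR^{2j}$.

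For large $R$, every unpicked outlier has the maximal weight $\tau=\eta\rho_z(S)/z$. So the total weight is at least $(z-t)\tau$. A light cluster at or beyond $R^j$ is hit with probability at most $(i+b)/(z-t)$. Points to the left of $R^j$ have $D^2\le R^{2j-2}$, so their total probability is at most $8n/(\eta R^2)\le t^{-2}$.

Since
$$\sum_{i\le t}\Big(\frac{i+b}{z-t}+\frac1{t^2}\Big)=(1-\epsilon)^2k+o(k),$$
a Chernoff bound shows that w.h.p. the number of light clusters hit never exceeds $(1-\epsilon)k$. The probability that a second heavy cluster is hit while this bound holds is at most $1/t$. ∎

The value $\mathrm{OPT}=0$ is not essential. Moving one heavy point slightly within $(0,1)$ makes $\mathrm{OPT}$ positive and arbitrarily small, and the estimates above still hold.

*Proof of (b).* We may assume $t=\lceil(1+\epsilon)\sqrt{2kz}\rceil$, so $k=o(t)$ and $t=o(z)$. Now call $A$ *settled* if $\Delta_A^2\le\Lambda\,\mathrm{OPT}_A/|A|$. By (3), settled clusters cost at most $(\Lambda+1)\mathrm{OPT}$ in total. Put
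$$\alpha=\frac{\Lambda+1}{\gamma\min\{\eta,1/2\}},\qquad z_0=z\min\Big\{1,\frac1{2\eta}\Big\}.$$

Consider a round after the first in which $\rho=\rho_z(S)>\alpha\,\mathrm{OPT}$. Let $w$ be the number of outliers already picked. Measure weights in units of $\tau=\eta\rho/z$, so that each weight is at most $1$. Let $O$, $U$ and $H$ be the total weights of the outliers, the unsettled clusters and the settled clusters. Then $O\le z$ and $H\le\gamma z_0$, and the settled clusters cost at most $\rho/2$. We claim that
$$U\ge w\qquad\text{and}\qquad O+U\ge z_0. \tag{7}$$

The first inequality is clear if more than $w$ points of unsettled clusters have weight $1$. Otherwise, discard those points and the $z-w$ unpicked outliers. This shows $\rho\le\rho/2+U\tau$, so $U\ge z/(2\eta)\ge w$.

The second inequality is clear if more than $z$ points outside the settled clusters have weight $1$. Otherwise, discarding them shows $\rho\le\rho/2+(O+U)\tau$. This proves (7).

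By (7), the round draws from a settled cluster with probability at most $\gamma$. It draws from an unsettled cluster with probability at least $w/(w+z+\gamma z)\ge w/((1+2\gamma)z)$. Lemma 4 now gives two bounds:

1. With probability at least $1-2\gamma$, the round picks a new outlier or settles a cluster.
2. With probability at least $(1-3\gamma)w/z$, it settles a cluster.

At most $k=o(t)$ rounds settle a cluster. Apply Hoeffding's inequality to the first bound and take a union bound over $i\le t$. W.h.p., $w\ge i-3\gamma t$ in every round $i$ in which $\rho>\alpha\,\mathrm{OPT}$ still holds.

Such a round settles a cluster with probability at least $p_i=(1-3\gamma)\max\{i-3\gamma t,0\}/z$. For small $\gamma$,
$$\sum_{i\le t}p_i\ge(1-3\gamma)^3\frac{t^2}{2z}-o(k)\ge(1+\epsilon)k.$$
More than $k$ settlements are impossible. By a Chernoff bound, the probability that $\rho>\alpha\,\mathrm{OPT}$ persists through all $t$ rounds is $o(1)$. ∎

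## 7 Concluding remarks and open questions

Seeding with exactly $z$ outliers needs about $\sqrt{kz/e}$ centers. That number already gives the best ratio available from so few input points, within the $O(ndk)$ time sought in [5]. The DP rule needs more centers by a factor of $\sqrt{2e}\approx2.33$.

Three questions remain open. The first is the threshold when $z=\Theta(k)$, where the hard clusters have bounded size. The second is the best ratio just above the threshold when $\sigma>0$. The third concerns coordinates, since our general lower bounds apply only to algorithms that see distances. Can an algorithm that reads coordinates achieve a constant ratio with $O(k)$ centers and exactly $z$ outliers in $O(ndk)$ time?

## References

[1] A. Aggarwal, A. Deshpande, R. Kannan. Adaptive sampling for $k$-means clustering. APPROX 2009.

[2] D. Arthur, S. Vassilvitskii. $k$-means++: The advantages of careful seeding. SODA 2007.

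[3] A. Bhaskara, S. Vadgama, H. Xu. Greedy sampling for approximate clustering in the presence of outliers. NeurIPS 2019.

[4] M. Charikar, L. O'Callaghan, R. Panigrahy. Better streaming algorithms for clustering problems. STOC 2003.

[5] A. Deshpande, R. Pratap. Improved outlier robust seeding for $k$-means. arXiv:2309.02710, 2023.

[6] C. Grunau, V. Rozhoň. Adapting $k$-means algorithms for outliers. ICML 2022; arXiv:2007.01118.

[7] J. Huang, Q. Feng, Z. Huang, J. Xu, J. Wang. Near-linear time approximation algorithms for $k$-means with outliers. ICML 2024.

[8] J. Huang, W. Liu, H. Ding. Is simple uniform sampling effective for center-based clustering with outliers: when and why? arXiv:2103.00558.

[9] T. Jiang, Y. Zhou. Simple KNN-based outlier detection achieves robust clustering. arXiv:2605.07130, 2026.

[10] H. Kaplan, D. Naori. Tight bounds for $k$-median++ and improved bounds for $k$-means++. arXiv:2611.18544, 2026.

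[11] R. Krishnaswamy, S. Li, S. Sandeep. Constant approximation for $k$-median and $k$-means with outliers via iterative rounding. STOC 2018.

[12] K. Makarychev, A. Reddy, L. Shan. Improved guarantees for $k$-means++ and $k$-means++ parallel. NeurIPS 2020.
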